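# Sharp Lower Bounds for the Symplectic Eigenvalue Problem and Its Trace-Penalty Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** The symplectic group is non-compact, so a positive-definite matrix can have well-separated symplectic eigenvalues in a fixed interval and still be arbitrarily ill-conditioned. Wang, Xiao and Liu recently gave an exact quadratic penalty for the symplectic eigenvalue problem, with a curvature estimate that grows with the condition number. We determine how much of this dependence can be removed by randomized algorithms that access the matrix only through gradients of the penalty, that is, through block matrix-vector products.

Fix $p$ and $1<a<b$. Consider matrices of order $2n$ and condition number at most $\kappa$, with $p$ symplectic eigenvalues equal to $1$ and the rest in $[a,b]$. We prove that minimizing the penalty to constant accuracy takes $\Theta(\min\{n,\log(n\kappa)\})$ gradient evaluations for all large $n$ and all $\kappa\ge b$. When $n$ and $\kappa$ exceed fixed powers of $\log(n\kappa)$, we find the exact leading term for minimizing the penalty, for approximating the eigenspace and, if $n\le\kappa$, for detecting the smallest eigenvalue. The three answers differ. Finally, in large dimension, gradient iterations with bounded multipliers need $\Omega(\kappa^{1/4})$ steps from a Gaussian start, for any nonnegative step sizes, on matrices for which two products suffice.

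## 1 Introduction

Let $J_n=\begin{bmatrix}0&I_n\\-I_n&0\end{bmatrix}$, and call $S\in\mathbb R^{2n\times 2p}$ symplectic if $S^\top J_nS=J_p$. By Williamson's theorem [21], every symmetric positive-definite (SPD) matrix $A\in\mathbb R^{2n\times2n}$ has a square symplectic $S$ with
$$S^\top AS=\mathrm{Diag}(d_1,\dots,d_n,d_1,\dots,d_n),\qquad 0<d_1\le\dots\le d_n .$$
The symplectic eigenvalues $d_j$ are the normal frequencies of a quadratic Hamiltonian, and they are basic invariants of Gaussian quantum states [19]. For large matrices, the smallest ones are computed by Lanczos-type methods [1], Riemannian optimization [17], Chebyshev filtering [10] or structured LOBPCG [15].

For the standard eigenvalue problem, the spectrum and the dimension govern the cost. With a fixed relative gap, $O(\log n)$ matrix-vector products suffice from a random start [12], and this order is optimal [16]. The symplectic problem has one more parameter. The matrix $S$ need not be orthogonal, so the condition number $\kappa(A)$ is not bounded in terms of the $d_j$.

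### 1.1 Solving the symplectic eigenvalue problem through an exact penalty

Extending the trace-penalty model of [20], Wang, Xiao and Liu [18] study
$$\min_{X\in\mathbb R^{2n\times2p}} f_\beta(X):=\frac12\langle X,AX\rangle+\frac\beta4\|X^\top J_nX-J_p\|_F^2. \tag{TPM}$$
They show that for $\beta>d_p$ its global minimizers span the eigenspace of $d_1,\dots,d_p$, and that it has no other local minimizers. They identify non-compactness as the main difference from the standard case. It enters their bound
$$\frac{d_n+d_p}{d_{p+1}-d_p}\cdot\frac{d_n}{d_{p+1}}\cdot\kappa(A)$$
on the condition number of the Hessian restricted to the complementary eigenspace [18, Section 3.3]. Peng and Gao [14] optimize Hessian condition numbers of related problems by reshaping the constraints with spectral information.

We ask whether a better penalty or a better algorithm could remove $\kappa(A)$ altogether. Since
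$$\nabla f_\beta(X)=AX-\beta J_nX(X^\top J_nX-J_p), \tag{1}$$
one gradient evaluation is equivalent to one product $AX$. We call this a *round*.

Lower bounds against randomized matrix-vector algorithms are known for symmetric eigenvalue problems [16, 4, 2] and for linear systems [9, 6]. The hard matrices in these works are symmetric or normal, so their eigenvectors are perfectly conditioned. In [6], for example, the eigenvector condition number appears only in the upper bounds. We know of no earlier query lower bound for the symplectic problem beyond those inherited from the symmetric case, and those do not grow with $\kappa(A)$ when the symplectic spectrum is fixed.

### 1.2 Contributions

Fix $p$ and $1<a<b$. Assume $d_1=\dots=d_p=1$, that the other $d_j$ lie in $[a,b]$, and that $\kappa(A)\le\kappa$. Put
$$\omega:=\operatorname{artanh}\sqrt{\frac{a^2-1}{b^2-1}},\qquad L:=\log(n\kappa).$$

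**Exact leading terms.** For $n\ge C_0L^3$ and $\kappa\ge C_0L^4$, with $C_0$ a constant, the optimal number of rounds is as follows, up to an additive $O(\log L)$ (Corollary 1).

| Task, at constant accuracy | Rounds |
|---|---|
| Distinguish $d_1=1$ from $d_1\ge a$, when $n\le\kappa$ | $\log(n\kappa)/(4\omega)$ |
| Minimize $f_\beta$ | $\log(n\sqrt\kappa)/(2\omega)$ |
| Approximate the eigenspace | $\log(n\kappa)/(2\omega)$ |

Thus ill-conditioning acts like additional dimension, and randomization does not remove it.

**All dimensions.** For all large $n$ and all $\kappa\ge b$, minimizing $f_\beta$ takes $\Theta(\min\{n,L\})$ rounds. If $\kappa$ is exponential in $n$, no algorithm improves on reading the whole matrix by more than a constant factor, although the spectral gap is fixed and the landscape is benign.

**Gradient iterations.** The basic iteration of [18] is exponentially slower than these optimal bounds. If its multipliers stay bounded and $n$ is at least a constant times $\kappa^{1/4}\log\kappa$, it needs $\Omega(\kappa^{1/4})$ steps from a Gaussian start, whatever nonnegative step sizes and penalty parameters it uses (Theorem 5).

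The main new ingredient is Proposition 1. It shows that a polynomial in $A$ and $J$ that separates two frequencies of a well-conditioned block must be very large on some ill-conditioned block.

Several other tools are borrowed. The reduction of adaptive algorithms to polynomials, and the comparison of Gram matrices by duality, follow Chewi et al. [7]; see also [2, 9] and the complex version in [6]. The conditioning of a Gaussian matrix in Section 2.4 follows [16]. The upper bounds use classical Chebyshev filters and a Hutchinson-type trace estimate [11].

### 1.3 Organization

Section 2 proves the lower bounds for arbitrary algorithms. Section 3 gives matching algorithms and treats gradient iterations. Section 4 concludes.

## 2 Lower Bounds for Arbitrary Algorithms

### 2.1 Preliminaries and Notations

The parameters $p\ge1$, $1<\theta<a<b$, $\beta>\theta$ and $0<\varepsilon\le1$ are fixed. All constants, including those in $O(\cdot)$, depend only on them. We write $J$ for $J_k$ of any size. In direct sums, the coordinates are ordered so that $J$ is block diagonal. The nuclear norm is $\|\cdot\|_*$.

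Let $\mathcal A_1$ be the set of SPD matrices of order $2n$ with $\kappa(A)\le\kappa$, $d_1=\dots=d_p=1$ and $d_{p+1},\dots,d_n\in[a,b]$. The eigenspace of $d_1,\dots,d_p$ is the *target space*. Let $\mathcal A_0$ be defined in the same way, but with all $d_j\in[a,b]$. Put
$$\phi_\beta(d):=\min_{\sigma\ge0}\Big\{d\sigma+\frac\beta2(\sigma-1)^2\Big\}.$$
This function is nondecreasing, and it equals $d-d^2/(2\beta)$ for $d\le\beta$.

An algorithm knows all the parameters. In each round it submits $X\in\mathbb R^{2n\times2p}$ and receives $AX$. It may use randomness and arbitrary exact computation. We consider three tasks.

* **(EV)** Given $A\in\mathcal A_0\cup\mathcal A_1$, decide which class contains $A$.
* **(PEN)** Given $A\in\mathcal A_1$, return $X$ with $f_\beta(X)\le p\,\phi_\beta(\theta)$. The optimal value is $p\,\phi_\beta(1)$.
* **(SUB)** Given $A\in\mathcal A_1$, return a full-rank $X\in\mathbb R^{2n\times 2p}$ with $\mathcal E(X)\le\varepsilon$.

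Here $\mathcal E(X)$ is the subspace error used in [18], the Frobenius distance between the orthogonal projectors onto the range of $X$ and onto the target space. Let $Q_{\rm ev}$, $Q_{\rm pen}$ and $Q_{\rm sub}$ be the least numbers of rounds that give success probability at least $2/3$ on every admissible input.

We use the following Gaussian estimate [8, Theorem II.13]. If $G$ is an $r\times w$ standard Gaussian matrix with $w\ge16r$, then
$$\mathbb P\big(\sigma_{\min}(G)\ge\sqrt w/2\big)\ge1-e^{-w/32}. \tag{2}$$

The first lemma is a form of the extremal property of the Chebyshev polynomials $T_m$. Note that $T_m(1+u)\le\cosh(m\sqrt{2u})$ for $u\ge0$.

**Lemma 1.** *Let $y_0<\dots<y_m$ be the extreme points of $T_m$, mapped affinely to $[y_0,y_m]$. Let $y<y_0$ and $\xi:=1+2(y_0-y)/(y_m-y_0)$. Every polynomial $F$ of degree at most $m$ with values in a normed space satisfies*
$$\|F(y)-F(y_0)\|\le(T_m(\xi)-1)\max_j\|F(y_j)\|,\qquad \|F(y)\|\le T_m(\xi)\max_j\|F(y_j)\|.$$

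*Proof.* The Lagrange basis value $\ell_j(y)$ has sign $(-1)^j$, so $\sum_j|\ell_j(y)|=T_m(\xi)$. Also $\ell_0(y)\ge1$. Both bounds follow from $F(y)=\sum_j\ell_j(y)F(y_j)$. ∎

The next lemma gives a condition under which (PEN) fails. Here and below, $v_0\in\mathbb R^{2p}$ is the part of a vector $v$ in the first summand of a direct sum.

**Lemma 2.** *If $d_1\ge d>0$, then $f_\beta\ge p\,\phi_\beta(d)$. Moreover, there is a constant $\eta>0$ with the following property. If $A=I_{2p}\oplus A'$ with $d_1(A')\ge a$, and every column $v$ of $X$ satisfies $\|v_0\|^2\le\eta\,v^\top Av$, then $f_\beta(X)>p\,\phi_\beta(\theta)$.*

*Proof.* Let $S$ be a Williamson basis and $Y:=S^{-1}X$. The singular values of $X^\top JX=Y^\top JY$ come in equal pairs $\sigma_1,\dots,\sigma_p$. We have
$$\langle X,AX\rangle\ge d\|Y\|_F^2\ge d\|Y^\top JY\|_*=2d\sum_i\sigma_i .$$
Mirsky's inequality gives $\|X^\top JX-J\|_F^2\ge2\sum_i(\sigma_i-1)^2$. This proves the first claim.

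For the second, each column satisfies $v^\top(aI\oplus A')v\le(1+(a-1)\eta)\,v^\top Av$. The first claim, applied to $(aI\oplus A')/(1+(a-1)\eta)$, gives
$$f_\beta(X)\ge p\,\phi_\beta\big(a/(1+(a-1)\eta)\big).$$
For small $\eta$ this exceeds $p\,\phi_\beta(\theta)$, since $\theta<\min\{a,\beta\}$. ∎

### 2.2 Reduction to Polynomials in $A$ and $J$

Let $\mathcal P_s$ be the real span of the words in two noncommuting letters $\mathsf A,\mathsf J$ that contain $\mathsf A$ at most $s$ times. For $\pi\in\mathcal P_s$, the matrix $\pi(B)$ is obtained by substituting $(B,J)$. Reversing the words and replacing $\mathsf J$ by $-\mathsf J$ gives $\pi^\top\in\mathcal P_s$, with $\pi^\top(B)=\pi(B)^\top$ for symmetric $B$.

Substituting $(d,\mathrm i)$ gives a complex polynomial $c_\pi(d)$ of degree at most $s$. For real $d$,
$$\pi(dI)=\operatorname{Re}c_\pi(d)\,I+\operatorname{Im}c_\pi(d)\,J ,$$
which is $|c_\pi(d)|$ times an orthogonal matrix.

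Let $U$ be Haar distributed on the orthogonal symplectic group. Replacing $A_*$ by $U^\top A_*U$ preserves the classes $\mathcal A_0$ and $\mathcal A_1$. An output $X$ is correct for $U^\top A_*U$ exactly when $UX$ is correct for $A_*$.

**Lemma 3.** *Run a $t$-round algorithm on $U^\top A_*U$, where $A_*$ is symmetric, and put $q:=2p(t+1)$. Let $v_1,\dots,v_q$ be the images under $U$ of the submitted columns, followed by those of the output columns (zero for (EV)). The experiment can be realized with independent standard Gaussian vectors $g_1,\dots,g_q\in\mathbb R^{2n}$ and an independent random element $\zeta$ such that the following hold.*

1. *Each $v_j$ is a function of $\zeta$, the $g_i$ and $A_*v_1,\dots,A_*v_{j-1}$. It lies in the smallest $J$-invariant subspace $\mathcal V_{j-1}$ containing all the $g_i$ and these products.*
2. *Each $v_j$ has the form $\sum_i\pi_i(A_*)g_i$ with $\pi_i\in\mathcal P_t$.*
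3. *The answers received are a function of $\zeta$ and $\Gamma:=\big(g_i^\top\pi(A_*)g_j\big)_{i,j\le q,\ \pi\in\mathcal P_{2t}}$.*

*The law of $\zeta$ and these functions do not depend on $A_*$.*

*Proof.* Identify $\mathbb R^{2n}$ with $\mathbb C^n$ so that $J$ is multiplication by $\mathrm i$. Then $U$ is Haar unitary. Let $\zeta$ consist of the algorithm's coins and a supply of auxiliary Gaussian vectors. We sample $U$ gradually, as an isometry between complex subspaces $\mathcal X$ and $\mathcal Y$, both initially zero.

When a column $x\notin\mathcal X$ is submitted or output, map its normalized component orthogonal to $\mathcal X$ to the normalized component of the next unused $g_i$ orthogonal to $\mathcal Y$. Do this for all columns of a round first.

Then take each product $A_*Ux$ in turn. If it is not in $\mathcal Y$, let the preimage of its normalized component orthogonal to $\mathcal Y$ be the normalized component of a fresh auxiliary vector orthogonal to $\mathcal X$. The answer $U^{-1}A_*Ux$ is now determined. Both subspaces are enlarged after each step.

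Given its restriction to $\mathcal X$, a Haar unitary is uniform among the extensions of that restriction. Hence each step samples the correct conditional law.

Claim 1 follows from the construction. By induction, after $r$ rounds every vector of $\mathcal Y$ has the form $\sum_i\pi_i(A_*)g_i$ with $\pi_i\in\mathcal P_r$. This gives claim 2. All coefficients in the construction are computed from $\zeta$ and from Hermitian inner products of such vectors. These inner products are linear combinations of entries of $\Gamma$, which gives claim 3. ∎

### 2.3 The Hard Matrices and the Sharp Bounds

Define the $4\times4$ matrices
$$Z:=\begin{bmatrix}0&1&0&0\\1&0&0&0\\0&0&0&-1\\0&0&-1&0\end{bmatrix},\qquad E:=\mathrm{Diag}(1,-1,1,-1),\qquad \Pi_\pm:=\frac{I\pm Z}2 .$$
Then $Z^2=I$, $ZJ_2=-J_2Z$, $EZ=-ZE$ and $EJ_2=J_2E$. Hence $S_x:=x^{1/2}\Pi_++x^{-1/2}\Pi_-$ is symplectic for $x>0$, and
$$B(x,d):=\frac{d+a}2\big(x\Pi_++x^{-1}\Pi_-\big)+\frac{d-a}2E=S_x\,\mathrm{Diag}(d,a,d,a)\,S_x .$$
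These are the covariance matrices of two-mode squeezed thermal states [19]. The middle expression makes sense for all $x\ne0$, and
$$\begin{gathered}B(1,d)=\mathrm{Diag}(d,a,d,a),\qquad B(-1,d)=-\mathrm{Diag}(a,d,a,d),\\ B(1/x,d)=EB(x,d)E.\end{gathered} \tag{3}$$
So passing from $x=1$ to $x=-1$ exchanges the two frequencies and reverses their sign. On the scale of the admissible values of $x$, these two points are very close.

Put $\Lambda:=\sqrt{\kappa/b}$ and $R:=(\Lambda+\Lambda^{-1})/2$. For large $\kappa$ we have $R-1\ge\Lambda/4$. Given an even $s\ge2$, choose two sets of nodes.

* Choose $x_0,\dots,x_s\in[1,\Lambda]$ so that the numbers $(x_i+x_i^{-1})/2$ are the extreme points of $T_s$ on $[1,R]$.
* Choose $\delta_0,\dots,\delta_{s/2}\in[a,b]$ so that the $\delta_j^2$ are the extreme points of $T_{s/2}$ on $[a^2,b^2]$.

The family $\mathcal B:=\{B(x_i,\delta_j)\}$ has $N\le2s^2$ members, and it contains $B(1,a)=aI_4$.

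**Proposition 1.** *If $R-1\ge8s^2$, then every $\pi\in\mathcal P_s$ satisfies*
$$|c_\pi(1)-c_\pi(a)|\le\rho\max_{B\in\mathcal B}\|\pi(B)\|_2,\qquad \rho:=\frac{32s^2e^{\omega s}}{R-1}.$$

*Proof.* Write $c:=c_\pi$, and let $M$ be the maximum on the right. Fix $\delta=\delta_j$. The matrix $F(x):=\pi(B(x,\delta))$ is a Laurent polynomial with exponents between $-s$ and $s$. Hence
$$\bar F(\tau):=\tfrac12\big(F(x)+F(1/x)\big)$$
is a polynomial of degree at most $s$ in $\tau=(x+x^{-1})/2$.

By (3), $F(1/x)=EF(x)E$. So $\|\bar F\|_2\le M$ at the Chebyshev points of $[1,R]$. Moreover $\bar F(\pm1)=F(\pm1)$. Lemma 1 with $y=-1$ gives
$$\|F(1)-F(-1)\|_2\le\Big(\cosh\big(s\sqrt{8/(R-1)}\big)-1\Big)M\le\frac{8s^2M}{R-1}=:\mu .$$

By (3), this says that $|c(\delta)-c(-a)|\le\mu$ and $|c(a)-c(-\delta)|\le\mu$. The case $\delta=a$ gives $|c(a)-c(-a)|\le\mu$. Therefore
$$|c(\pm\delta_j)-c(a)|\le2\mu\qquad\text{for all }j.$$

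Write $c(d)-c(a)=c_{\rm e}(d^2)+d\,c_{\rm o}(d^2)$, where $c_{\rm e}$ and $c_{\rm o}$ have degree at most $s/2$. Both are bounded by $2\mu$ at the points $\delta_j^2$. Apply Lemma 1 on $[a^2,b^2]$ with $y=1$. Here
$$\xi=\frac{a^2+b^2-2}{b^2-a^2}=\cosh2\omega ,$$
so $|c(1)-c(a)|\le4\mu\cosh(\omega s)\le\rho M$. ∎

With $w:=\lfloor(n-p)/(2N)\rfloor$, the hard matrices are
$$A_*^{(d)}:=dI_{2p}\oplus\bigoplus_{B\in\mathcal B}B^{\oplus w}\oplus aI,\qquad d\in\{1,a\},$$
where the last summand fills the remaining dimensions. Their ordinary eigenvalues lie in $[\Lambda^{-1},b\Lambda]$. Hence $A_*^{(1)}\in\mathcal A_1$ and $A_*^{(a)}\in\mathcal A_0$.

For (EV) we also need that a small shift of a Wishart matrix is hard to detect.

**Lemma 4.** *Let $W=GG^\top$, where $G$ is an $r\times w$ standard Gaussian matrix with $w\ge16r$. For every symmetric $\Delta$, the total variation distance between $W$ and $W+\Delta$ is at most $\|\Delta\|_*/\sqrt w$.*

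*Proof.* The density $\psi\propto(\det W)^{(w-r-1)/2}e^{-\operatorname{tr}W/2}$, extended by zero outside the positive-definite cone, is $C^1$. Its derivative along $\Delta$ is
$$\partial_\Delta\psi=\tfrac12\operatorname{tr}\big[((w-r-1)W^{-1}-I)\Delta\big]\psi .$$
For a unit vector $u$, the variable $1/(u^\top W^{-1}u)$ has law $\chi^2_{w-r+1}$ [13, Section 3.2]. So $(w-r-1)u^\top W^{-1}u$ has mean $1$ and variance $2/(w-r-3)$. Diagonalizing $\Delta$, we bound the distance by
$$\tfrac12\|\partial_\Delta\psi\|_{L^1}\le\tfrac14\sqrt{2/(w-r-3)}\,\|\Delta\|_*\le\|\Delta\|_*/\sqrt w .\qquad∎$$

We can now prove the main lower bounds.

**Theorem 2.** *There is a constant $C_0$ such that, if $n\ge C_0L^3$ and $\kappa\ge C_0L^4$, then*
$$Q_{\rm sub}\ge\frac{\log(n\kappa)-7\log L}{2\omega}-C_0,\qquad Q_{\rm pen}\ge\frac{\log(n\sqrt\kappa)-5\log L}{2\omega}-C_0,$$
$$Q_{\rm ev}\ge\frac{\log\sqrt{n\kappa}-5\log L}{2\omega}-C_0 .$$

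*Proof.* We may assume that the algorithm uses $t$ rounds with $1\le t\le L/(2\omega)$. We will choose $s\le2t+2$, so $s$ and $q$ are $O(L)$. For large $C_0$, Proposition 1 applies, $w\ge64q$, and
$$1/w=O(L^2/n),\qquad \rho=O\big(L^2e^{\omega s}/\sqrt\kappa\big).$$

Use Lemma 3. For $B\in\mathcal B$, let $G_B\in\mathbb R^{4q\times w}$ have as its $l$-th column the stacked components of $g_1,\dots,g_q$ in the $l$-th copy of $B$. By (2) and Markov's inequality, with probability at least $0.8$,
$$\sigma_{\min}(G_B)^2\ge w/4\ \text{ for all }B\in\mathcal B,\qquad \sum_i\|g_{i,0}\|^2\le20pq. \tag{4}$$

Take $A_*=A_*^{(1)}$ and $v=\sum_i\pi_i(A_*)g_i$. The components of $v$ in the copies of $B$ are the columns of $[\pi_1(B),\dots,\pi_q(B)]\,G_B$. So on the event (4), simultaneously for all choices of the $\pi_i$,
$$\begin{aligned}
\|v_0\|^2&\le20pq\sum_i|c_{\pi_i}(1)|^2,\\
\|v\|^2&\ge\frac w4\sum_{i,B}\|\pi_i(B)\|_F^2,\\
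v^\top A_*v&\ge\frac w4\sum_{i,B}\|B^{1/2}\pi_i(B)\|_F^2 .
\end{aligned} \tag{5}$$
Since $aI_4\in\mathcal B$, Proposition 1 also gives
$$|c_\pi(1)|\le(1+\rho)\max_B\|\pi(B)\|_2\qquad\text{for }\pi\in\mathcal P_s. \tag{6}$$

*Task (SUB).* Let $s$ be the even number in $\{t,t+1\}$. By (5) and (6), every nonzero $v$ in the range of $UX$ satisfies
$$\frac{\|v_0\|^2}{\|v\|^2}\le\frac{80pq(1+\rho)^2}{w}=O\Big(\frac{L^3}n+\frac{L^7e^{2\omega t}}{n\kappa}\Big).$$
If $t$ is below the stated bound and $C_0$ is large, this is at most $1/2$. Summing over an orthonormal basis of the range gives $\mathcal E(X)^2\ge4p-2p>\varepsilon^2$. So the algorithm fails with probability at least $0.8$.

*Task (PEN).* Let $s=2t+2$, and apply (6) to $\pi_i^\top\mathsf A\pi_i\in\mathcal P_s$. This gives
$$|c_{\pi_i}(1)|^2\le(1+\rho)\max_B\|B^{1/2}\pi_i(B)\|_2^2 .$$
By (5), every nonzero column $v$ of $UX$ satisfies
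$$\frac{\|v_0\|^2}{v^\top A_*v}\le\frac{80pq(1+\rho)}w=O\Big(\frac{L^3}n+\frac{L^5e^{2\omega t}}{n\sqrt\kappa}\Big).$$
Below the stated bound this is at most $\eta$, and Lemma 2 shows that the algorithm fails.

*Task (EV).* Let $s=2t$. By Lemma 3, it suffices to show that the laws of $\Gamma$ under $A_*^{(1)}$ and $A_*^{(a)}$ are at total variation distance less than $1/3$.

Condition on the components of the $g_i$ in the first and last summands. The copies of $B$ contribute $\langle\pi(B),W_B^{ij}\rangle$ to $g_i^\top\pi(A_*)g_j$. Here $W_B^{ij}$ is the $(i,j)$ block, of order $4$, of $W_B:=G_BG_B^\top$. For the same $g_i$, the two versions of $\Gamma$ differ by
$$\lambda_{ij}(\pi):=g_{i,0}^\top\big(\pi(I)-\pi(aI)\big)g_{j,0}.$$
Proposition 1 gives
$$|\lambda_{ij}(\pi)|\le\rho\,\|g_{i,0}\|\,\|g_{j,0}\|\max_B\|\pi(B)\|_2 .$$
By the Hahn–Banach theorem, there are matrices $\Delta_B^{ij}$ such that, for all $\pi\in\mathcal P_s$,
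$$\lambda_{ij}(\pi)=\sum_B\langle\pi(B),\Delta_B^{ij}\rangle,\qquad \sum_B\|\Delta_B^{ij}\|_*\le\rho\,\|g_{i,0}\|\,\|g_{j,0}\| .$$
Since $\lambda_{ij}(\pi)=\lambda_{ji}(\pi^\top)$, we may replace $\Delta_B^{ij}$ by $\frac12(\Delta_B^{ij}+(\Delta_B^{ji})^\top)$. The block matrices $\Delta_B:=(\Delta_B^{ij})$ are then symmetric, and
$$\sum_B\|\Delta_B\|_*\le\rho\Big(\sum_i\|g_{i,0}\|\Big)^2 .$$

Thus the two versions of $\Gamma$ are one function, evaluated at $(W_B+\Delta_B)_B$ and at $(W_B)_B$. The $W_B$ are independent. Apply Lemma 4 and average over the conditioning. The distance is at most
$$\frac{2pq^2\rho}{\sqrt w}=O\Big(\frac{L^5e^{2\omega t}}{\sqrt{n\kappa}}\Big),$$
which is less than $1/3$ below the stated bound. ∎

### 2.4 A Lower Bound in Every Dimension

The preceding construction needs dimension of order $t^3$. For (PEN), a random matrix reduces this to order $t$, at the cost of the sharp constant.

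**Theorem 3.** *There are constants $c_0>0$ and $n_0$ such that $Q_{\rm pen}\ge c_0\min\{n,\log(n\kappa)\}$ for all $n\ge n_0$ and $\kappa\ge b$.*

*Proof.* Put $m:=n-p$, $\lambda:=(\kappa/b)^{1/4}$ and $\sigma:=(b-a)/6$. Let $W:=(G+G^\top)/\sqrt{4m}$, where $G$ is a $2m\times2m$ standard Gaussian matrix. Define
$$A_0:=\tfrac{a+b}2I+\sigma W,\qquad \Sigma:=\mathrm{Diag}(\lambda I_m,\lambda^{-1}I_m),\qquad A_*:=I_{2p}\oplus\Sigma A_0\Sigma .$$
With probability $1-e^{-\Omega(m)}$ we have $\|W\|_2\le3$ [8, Theorem II.11], and hence $aI\preceq A_0\preceq bI$. The matrix $\Sigma$ is symplectic, and symplectic eigenvalues are monotone in the semidefinite order [3]. So $A_*\in\mathcal A_1$ on this event.

Use Lemma 3 with $q\le m/32$. Write $v=(v_0,v',v'')$ with $v',v''\in\mathbb R^m$, and put $\ell(v):=\lambda v'$. We prove by induction that
$$\|v_0\|\le h_j\|\ell(v)\|\quad\text{for all }v\in\mathcal V_j, \tag{7}$$
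where
$$h_j:=\frac2\lambda\sqrt{\frac{20pq}m}\;K^j,\qquad K:=1+\frac{4(b+1)}\sigma .$$

For $j=0$, let $v=\sum_i(\alpha_ig_i+\tilde\alpha_iJg_i)$. Then $v'=\sum_i(\alpha_ig_i'+\tilde\alpha_ig_i'')$. So (7) follows from (2) and the second inequality in (4), with probability at least $0.9-e^{-m/32}$.

For the inductive step, subtract from $v_j$ a combination of the earlier $v_l$ and rescale, so that $u_j:=\Sigma(v_j',v_j'')$ is a unit vector orthogonal to the earlier $u_l$. This does not change $\mathcal V_j$. If it is impossible, then (7) shows that $v_j$ is a combination of the earlier $v_l$, and we skip the step. Otherwise $\|v_{j,0}\|\le h_{j-1}$.

Let $(z',z''):=A_0u_j$. Direct computation gives
$$\ell(\lambda^{-2}A_*v_j)=z',\qquad \ell(JA_*v_j)=z''.$$
Let $\mathcal Q\subset\mathbb R^m$ be the orthogonal complement of $\ell(\mathcal V_{j-1})$ and of both halves of $u_1,\dots,u_j$. Its dimension is at least $m-6q\ge m/2$.

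Condition on $\zeta$, the $g_i$ and the earlier products $Wu_l$. These determine $u_j$ and $\mathcal Q$. By the orthogonal invariance of $W$ and the independence of its entries, the component of $Wu_j$ orthogonal to $u_1,\dots,u_j$ is centered Gaussian with covariance $I/(2m)$. So the projections of $z'$ and $z''$ on $\mathcal Q$ are independent centered Gaussians with covariance $\sigma^2I/(2m)$. By (2), the matrix with these two columns has smallest singular value at least $\sigma/4$, except with probability $e^{-m/64}$.

Any $\tilde v\in\mathcal V_j$ can be written as
$$\tilde v=v+\alpha_1\lambda^{-2}A_*v_j+\alpha_2JA_*v_j,\qquad v\in\mathcal V_{j-1}.$$
Projecting $\ell(\tilde v)$ on $\mathcal Q$ gives $\|\alpha\|\le(4/\sigma)\|\ell(\tilde v)\|$. Also $\|\ell(v)\|\le\|\ell(\tilde v)\|+b\|\alpha\|$. Therefore
$$\|\tilde v_0\|\le h_{j-1}\big(\|\ell(v)\|+\|\alpha\|\big)\le Kh_{j-1}\|\ell(\tilde v)\|,$$
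which proves (7).

For large $n$, all these events hold with probability at least $0.8$. Since $v^\top A_*v\ge\|\ell(v)\|^2$, every output column then satisfies $\|v_0\|^2\le h_q^2\,v^\top A_*v$, where
$$h_q^2=O\big(qK^{2q}/(n\sqrt\kappa)\big).$$
If $t\le c_0\min\{n,\log(n\kappa)\}$ with $c_0$ small and $n$ large, then $q\le m/32$ and $h_q^2\le\eta$. Lemma 2 shows that the algorithm fails. A correct algorithm would succeed on this distribution with probability at least $2/3-o(1)$, a contradiction. ∎

## 3 Algorithmic Framework

### 3.1 Chebyshev Filters Attain the Lower Bounds

One classical filter, used in three ways, matches the bounds of Section 2.

**Proposition 4.** *For all $n>p$ and $\kappa\ge b$,*
$$Q_{\rm sub}\le\frac{\log(n\kappa)}{2\omega}+O(1),\qquad Q_{\rm pen}\le\frac{\log(n\sqrt\kappa)}{2\omega}+O(1),\qquad Q_{\rm ev}\le\frac{\log(n+\sqrt{n\kappa})}{2\omega}+O(1).$$

*Proof.* Let $S^\top AS=D$ be Williamson's form. We have $\|S^{-1}\|_2=\|S\|_2$, $\lambda_{\max}(A)\ge\|S\|_2^2$ and $\lambda_{\min}(A)\le b/\|S\|_2^2$. Hence $\|S\|_2^4\le b\kappa$.

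Put $H:=JA=SJDS^{-1}$. Then $H^2=-SD^2S^{-1}$, so
$$\Phi:=T_m\Big(\frac{(a^2+b^2)I+2H^2}{b^2-a^2}\Big)=S\hat\Phi S^{-1}$$
with $\hat\Phi$ diagonal. Its entries equal $\nu:=\cosh(2m\omega)$ where $d_j=1$, and they lie in $[-1,1]$ elsewhere. Applying $\Phi$ to $2p$ columns takes $2m$ rounds.

*Task (SUB).* Return $X=\Phi G$ for a standard Gaussian $G\in\mathbb R^{2n\times2p}$. Let $P$ be the spectral projector of $H$ onto the target space. With probability at least $0.9$,
$$\|X-\nu PG\|_2\le\sqrt{b\kappa}\,\|G\|_2=O(\sqrt{n\kappa}).$$
The nonzero singular values of a projector are at least $1$. So $\sigma_{\min}(PG)$ is at least the smallest singular value of a $2p\times2p$ standard Gaussian matrix, which exceeds a constant with probability $0.9$. Thus $\nu\ge C\sqrt{n\kappa}$ suffices.

*Task (PEN).* Take a standard Gaussian $G\in\mathbb R^{2n\times p}$ and form $X=[\Phi G,\,-H\Phi G]$. Let $V_1,V_2\in\mathbb R^{p\times2n}$ be rows $1,\dots,p$ and $n+1,\dots,n+p$ of $S^{-1}$. The corresponding rows of $S^{-1}X$ form the matrix
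$$\nu\,\mathcal C,\qquad \mathcal C:=\begin{bmatrix}V_1G&-V_2G\\V_2G&V_1G\end{bmatrix}.$$
The other rows have norm $O(\sqrt n\,\kappa^{1/4})$ with probability $0.9$.

The singular values of $\mathcal C$ are those of $VG$, where $V:=V_1+\mathrm iV_2$. Symplecticity gives $VJV^*=-2\mathrm iI$, so $\|V^*\xi\|^2\ge2$ for every unit $\xi\in\mathbb C^p$. Hence, for each column $g$ of $G$, the real or the imaginary part of $\xi^*Vg$ has variance at least $1$.

Choose $\xi$ orthogonal to the other columns of $VG$. It follows that each column is within distance $\delta$ of the span of the others with probability at most $\delta$. Taking $\delta=1/(10p)$ gives $\sigma_{\min}(\mathcal C)\ge\delta/\sqrt p$ with probability at least $0.9$.

Consequently $X':=(1-1/\beta)^{1/2}X(\nu\mathcal C)^{-1}$ satisfies
$$f_\beta(X')\le p\,\phi_\beta(1)+O(n\sqrt\kappa/\nu^2)$$
once $\nu^2\ge n\sqrt\kappa$. One further round gives $X^\top AX$, and the algorithm minimizes $f_\beta$ over all matrices with columns in the range of $X$. Thus $\nu^2\ge Cn\sqrt\kappa$ suffices.

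*Task (EV).* Since $\Phi^\top=J^{-1}\Phi J$, the number $z:=g^\top\Phi^2g$ can be computed from $\Phi[g,Jg]$. Take $g$ standard Gaussian.

If $A\in\mathcal A_0$, then $0\le\mathbb Ez\le2n$ and $\operatorname{Var}z\le2\|\Phi^2\|_F^2\le4bn\kappa$. So $|z|=O(n+\sqrt{n\kappa})$ with probability $0.9$.

If $A\in\mathcal A_1$, then $\mathbb Ez\ge2p\nu^2$. For a quadratic polynomial $z$ in Gaussian variables, the Carbery–Wright inequality [5] states that
$$\mathbb P\big(|z|\le\delta(\mathbb Ez^2)^{1/2}\big)=O(\sqrt\delta).$$
So $|z|\ge c\nu^2$ with probability $0.9$. A threshold on $|z|$ therefore succeeds when $\nu^2\ge C(n+\sqrt{n\kappa})$. ∎

The whole matrix can also be read in $\lceil n/p\rceil$ rounds. Together with Theorems 2 and 3, this gives the following.

**Corollary 1.** *For $n\ge n_0$ and $\kappa\ge b$, we have $Q_{\rm pen}=\Theta(\min\{n,\log(n\kappa)\})$. If $n\ge C_0L^3$ and $\kappa\ge C_0L^4$, then*
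$$Q_{\rm sub}=\frac{\log(n\kappa)}{2\omega}+O(\log L),\qquad Q_{\rm pen}=\frac{\log(n\sqrt\kappa)}{2\omega}+O(\log L).$$
*If in addition $n\le\kappa$, then*
$$Q_{\rm ev}=\frac{\log(n\kappa)}{4\omega}+O(\log L).$$

### 3.2 Gradient Methods for the Penalty Problem

By (1), a gradient iteration with step sizes $\gamma_k$ and penalty parameters $\beta_k$ has the form
$$X^{(k+1)}=X^{(k)}-\gamma_k\big(AX^{(k)}-JX^{(k)}\Omega_k\big),\qquad \Omega_k:=\beta_k\big({X^{(k)}}^\top JX^{(k)}-J\big). \tag{8}$$
We call $\Omega_k$ the multiplier. The next theorem shows that no step-size rule attains logarithmic dependence on $\kappa$ while the multipliers stay bounded. The parameters may be chosen with full knowledge of $A$ and of the start. Let $P_0$ be the orthogonal projector onto the target space, so that every global minimizer of (TPM) satisfies $P_0X=X$.

**Theorem 5.** *There is a constant $C_1$ with the following property. Let $M>0$, $\kappa\ge\max\{C_1,(M+2)^2\}$ and $n\ge C_1\kappa^{1/4}\log\kappa$, and put $t:=\lfloor\kappa^{1/4}/\sqrt{M+2}\rfloor$. There is an $A\in\mathcal A_1$, whose only symplectic eigenvalues are $1$ and $a$, such that the following holds with probability at least $0.8$ over a standard Gaussian $G\in\mathbb R^{2n\times2p}$.*

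*For every scalar $\alpha$, every sequence (8) with $X^{(0)}=\alpha G$, $\gamma_k\ge0$ and $\|\Omega_k\|_2\le M$ for $k<t$ satisfies*
$$\|P_0X^{(k)}\|_F\le\tfrac12\|X^{(k)}\|_F\qquad\text{for }0\le k\le t .$$

*Proof.* Take the nodes $x_0,\dots,x_{2t}$ of Section 2.3 with $s=2t$. Put $D_x:=\mathrm{Diag}(ax,a/x)$ and $w:=\lfloor(n-p)/(2t+1)\rfloor$, and let
$$A:=I_{2p}\oplus\bigoplus_iD_{x_i}^{\oplus w}\oplus aI .$$

Fix a sequence (8). Let $\Psi_k(x)$ be the linear map on $\mathbb R^{2\times2p}$ obtained by composing
$$Y\mapsto Y-\gamma_l(D_xY-JY\Omega_l),\qquad l=0,\dots,k-1 .$$
The rows of $X^{(k)}$ in each copy of $D_{x_i}$ are obtained by applying $\Psi_k(x_i)$ to the corresponding rows of $X^{(0)}$.

By (2) and Markov's inequality, there is an event of probability at least $0.8$, depending only on $G$, on which
$$\|X^{(k)}\|_F^2\ge\frac{\alpha^2w}4\max_i\|\Psi_k(x_i)\|_F^2,\qquad \|P_0X^{(k)}\|_F^2\le40p^2\alpha^2\,\Theta_k^2 .$$
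Here $\Theta_k:=\prod_{l<k}(1+\gamma_l(1+M))$.

Since $JD_xJ^\top=D_{1/x}$, the Laurent polynomial $\|\Psi_k(x)\|_F^2$ is invariant under $x\mapsto1/x$. It is therefore a polynomial of degree at most $2t$ in $\tau=(x+x^{-1})/2$. We evaluate it at $x_*:=-(2M+1)$, where $-(M+1)\le\tau<0$.

At $x_*$, if the rows of $Y$ satisfy $\|y_2\|\le\|y_1\|$, then one step produces rows with
$$\|y_1^+\|\ge\big(1+\gamma_l(a(2M+1)-M)\big)\|y_1\|\ge\big(1+\gamma_l(a+M)\big)\|y_1\|\ge\|y_2^+\| .$$
So the condition $\|y_2\|\le\|y_1\|$ is preserved. Starting from $y_2=0$ gives $\|\Psi_k(x_*)\|_F\ge\Theta_k$. By Lemma 1,
$$\Theta_k^2\le\exp\Big(4t\sqrt{\tfrac{M+2}{R-1}}\Big)\max_i\|\Psi_k(x_i)\|_F^2\le e^{8b^{1/4}}\max_i\|\Psi_k(x_i)\|_F^2 .$$
Combining these bounds gives
$$\|P_0X^{(k)}\|_F^2\le\frac{160p^2e^{8b^{1/4}}}{w}\,\|X^{(k)}\|_F^2 .$$
The factor is at most $1/4$ for large $C_1$. ∎

**Remark 1.** Theorem 5 covers Algorithm 1 of [18], with its Barzilai–Borwein steps. The line search there keeps $f_\beta(X^{(k)})\le f_\beta(X^{(0)})$, so $\|\Omega_k\|_2\le2\sqrt{\beta f_\beta(X^{(0)})}$. If the Gaussian start is scaled so that $f_\beta(X^{(0)})\le p\beta$, as holds for all small $\alpha$, we may take $M=2\beta\sqrt p$. For fixed $p$ and $\beta$, that algorithm thus needs $\Omega(\kappa^{1/4})$ iterations to approach a minimizer. On the same matrix, $((JA)^2+a^2I)G$ almost surely spans the target space, and it costs two rounds.

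## 4 Conclusion

The dependence on $\kappa(A)$ in the trace-penalty approach can be reduced to a logarithm, and no further, by algorithms that access $A$ only through products. For the classes studied here, we determined the order of the cost of minimizing the penalty in all large dimensions. In the range of Corollary 1, we also determined the exact leading terms of three tasks. Gradient iterations with bounded multipliers remain exponentially slower.

Several cases are not settled here. The linear lower bound is proved only for (PEN), and our bounds for (EV) do not match when $n$ is much larger than $\kappa$. We do not claim that the exponent $1/4$ in Theorem 5 is optimal. That theorem does not cover quasi-Newton methods or the restarted Algorithm 2 of [18], although the bounds of Section 2 apply to them when they use only products with $A$.
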